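# An area law for Laplace neighbor blocks in hybrid hierarchical matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid hierarchical matrices compress the interactions of touching clusters from a switching level onward. Their storage therefore depends on how the rank of such a block grows with both its size and the accuracy. We determine this growth for the Laplace kernel in $d=2,3$ dimensions. Let two cubes share a face and contain $n$ particles each, at unit density, placed on a Cartesian grid or independently and uniformly at random. As $k\to\infty$ and $n/k^{d-1}\to\infty$, the number of singular values above $e^{-k}$ is asymptotic to $c_d(nk)^{1-1/d}$, in probability in the random case. The constants $c_2=\pi^{-1/2}$ and $c_3=(9/(64\pi))^{1/3}$ are the same for both distributions. Earlier estimates were upper bounds, at least linear in $k$. For a grid of $N$ particles and a target accuracy $\epsilon\le1/N$, we deduce that switching one level above the leaves minimizes storage once the leaf size exceeds a constant times $\log^{d-1}(1/\epsilon)$. For smaller leaves, no switching level saves more than $O(N\log^{d-1}(1/\epsilon))$ words over standard admissibility.

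## 1. Introduction

Dense kernel matrices arise in integral equations, particle simulations and statistics, and hierarchical matrices [6] are a standard way to store them. The standard admissibility condition compresses only the interactions of separated clusters. The weak condition [7] also compresses those of touching clusters. Khan and Carson [11] recently combined the two in the $\mathcal H_h$ format, which changes from the standard to the weak condition at a switching level $\ell$. Variants with nested bases appear in [10].

The case for this format rests on the expectation that small touching clusters have ranks not much larger than separated ones. Whether this holds depends on the accuracy as well as on the cluster size. We therefore ask: *how does the rank of a neighbor block grow when its size and the number of requested digits both grow, and what does this imply for the switching level?*

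Several works bound the rank of two face-sharing cubes with $n$ particles each. For the 3D Laplace kernel, [9] obtains $O(n^{2/3})$ times a squared logarithm. The work [12] gives $O(n^{1-1/d}\log(n/\epsilon))$ for a wide class of kernels, and this is the scaling used in [11]. For random particles, [17] bounds the expected rank by $n^{1-1/d}$ times an accuracy-dependent factor. For Cauchy matrices, singular values are bounded by Zolotarev numbers [3], which can decay superlinearly on discrete sets [2]. We know of no earlier result giving the true dependence of a Laplace neighbor rank on the accuracy, or its leading constant.

Our contributions are the following.

1. For the Laplace kernel, with grid or uniform random particles, we prove that the rank at threshold $e^{-k}$ is asymptotic to $c_d(nk)^{1-1/d}$ when $1\ll k^{d-1}\ll n$ (Theorem 3.5). Thus it grows like $k^{1/2}$ in 2D and like $k^{2/3}$ in 3D.
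2. We show that the exponent depends on the kernel. For $1/r$ in 2D and $1/r^2$ in 3D, both used in [11], the rank on a grid is of order $n^{1-1/d}k$ for large $k\le n^{1/d}$ (Proposition 3.6).
3. For the Laplace kernel on a grid and $\epsilon\le1/N$, we find the leading term of the neighbor storage when the clusters at level $\ell$ contain many more than $\log^{d-1}(1/\epsilon)$ particles. We also identify this size as the threshold governing the switching level (Theorem 4.1), whose behavior is left open in [11].

All results are asymptotic, and we report no numerical experiments.

Section 2 sets up the problem. Section 3 proves the rank formula, and Section 4 applies it to uniform and mixed precision storage. Section 5 concludes. The auxiliary estimates are proved in the appendices.

Throughout, $d\in\{2,3\}$ and $\theta=1-1/d$. We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Logarithms are natural, and $\log^+=\max(\log,0)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$, and $a\sim b$ for $a/b\to1$. Limits are taken along arbitrary sequences of parameters.

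## 2. Hybrid hierarchical matrices and their neighbor blocks

### 2.1. $\mathcal H_h$-matrices

Take a balanced $2^d$-tree of depth $L$ and admissibility parameter $\eta=\sqrt d$. Two distinct cubes on one level are *neighbors* if they touch. They form a *far-field* pair if they do not touch but their parents do.

For $\ell<L$, the $\mathcal H_h$-matrix of [11] compresses the far-field blocks on levels $l\le\ell$, the neighbor blocks on level $\ell$, and the blocks of distinct siblings on levels $l>\ell$. Diagonal leaf blocks are dense. The choice $\ell=0$ gives the HODLR format. The choice $\ell=L$ denotes the standard format $\mathcal H_s$, in which neighbor leaf blocks are also dense.

A compressed block $H_{I,J}$ is replaced by its truncated SVD of the least rank $p$ with error at most $\epsilon\|H_{I,J}\|$. It occupies $p(\#I+\#J)$ words.

### 2.2. Face blocks

Let $g(x)=-\log|x|$ for $d=2$ and $g(x)=1/|x|$ for $d=3$. Write $x=(x',x_d)$. Let $X_m=(0,m)^d$, let $Y_m$ be its mirror image in $x_d=0$, and put $n=m^d$. The *face block* of particles $x_i\in X_m$ and $y_j\in Y_m$ is
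$$A=[g(x_i-y_j)]_{i,j}.$$
We consider three distributions, the last only as a tool.

- **Grid:** $m$ is an integer, and the particles are the points of $(\mathbb Z+\frac12)^d$ in the cubes.
- **Random:** $n$ is an integer, and each cube contains $n$ uniform points, all independent.
- **Poisson:** the particles form a Poisson process of unit intensity.

### 2.3. Measures of numerical rank

Define
$$\mathcal N(A,k)=\#\{j:\sigma_j(A)>e^{-k}\},\qquad \mathcal P(A,k)=\min\{\operatorname{rank}B:\|A-B\|\le m^{(d-1)/2}e^{-k}\},$$
$$\mathcal E(A,k)=\sum_j\log^+(e^k\sigma_j(A))=\int_{-\infty}^k\mathcal N(A,s)\,ds,\qquad Z(A,k)=\int_0^k\mathcal N(A,s)\,ds .$$
The standard singular value inequalities for sums and products [8, Chapter 3] give
$$\mathcal N(A+B,k)\le\mathcal N(A,k+1)+\mathcal N(B,k+1),\quad\text{and likewise for }\mathcal E,\tag{2.1}$$
$$\mathcal N(A,k)\le\operatorname{rank}B+e^{2k}\|A-B\|^2,\tag{2.2}$$
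$$\mathcal E(AB,k+k')\le\mathcal E(A,k)+\mathcal E(B,k'),\qquad \mathcal E(A,0)\le\|A\|^2.\tag{2.3}$$
Removing a particle lowers $\mathcal N$ and $\mathcal P$ by $0$ or $1$. If $A$ has order $\nu$ and $\Delta$ is the largest modulus of a minor of $e^kA$, the empty minor included, then the Cauchy–Binet formula gives
$$\mathcal E(A,k)-\nu\log2\le\log\Delta\le\mathcal E(A,k).\tag{2.4}$$

## 3. Numerical rank of face blocks

Set $c_2=\pi^{-1/2}$, $c_3=(9/(64\pi))^{1/3}$, and
$$\rho(k)=c_dk^\theta,\qquad W(k)=\int_0^k\rho(s)\,ds=\frac d{2d-1}\,k\rho(k).$$
Let $\lambda(s)$ be the radius of the ball of volume $(2\pi)^{d-1}s$ in $\mathbb R^{d-1}$. Thus $\lambda(s)=\pi s$ for $d=2$ and $\lambda(s)=2\sqrt{\pi s}$ for $d=3$. The constants $c_d$ are characterized by
$$2\int_0^{\rho(k)}\lambda(s)\,ds=k.\tag{3.1}$$

The idea behind (3.1) is that a harmonic function with frequency $\mu$ along the face decays like $e^{-\mu|x_d|}$. Per unit area, there are $s$ such modes with frequency below $\lambda(s)$, and $s$ particles within depth $s$ on each side. A large minor pairs the high frequencies with the shallow particles.

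### 3.1. Auxiliary estimates

The first lemma uses the subdivision argument of [7, 12], stopped at cubes of side about $k^\theta$.

**Lemma 3.1.** *Consider grid or Poisson particles, with $k\ge1$ and $m\ge k^\theta$. Let $B$ and $s$ be given by one of the following cases.*

1. *$B=A$ and $s=k^\theta$.*
2. *$B$ is the block of two neighbors of side $m$ that do not share a face, and $s=m$.*
3. *$s=2^{-j}m\ge k^\theta$ for an integer $j\ge0$, and $B$ is $A$ with its $(m/s)^{d-1}$ face sub-blocks of side $s$ set to zero.*

*Then there is a matrix $\widetilde B$ with*
$$\mathbb E\|B-\widetilde B\|^2\le m^{d-1}e^{-2k},\qquad \big(\mathbb E(\operatorname{rank}\widetilde B)^2\big)^{1/2}\le C(k^\theta/s)^{1/2}\,m^{d-1}k^\theta .$$

*Proof.* See Appendix A. ∎

For the grid and an integer $q\le m$, let $A^{(q)}$ be the submatrix of the particles within distance $q$ of the face.

**Lemma 3.2.** *If $k\ge1$ and $\rho(k)\le q\le m$, then $\mathcal N(A^{(q)},k)\ge(1-Ck^{-1/4})\,m^{d-1}\rho(k)$.*

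*Proof.* See Appendix B. ∎

The matching upper bound needs no regularity in the tangential positions. We prove it for complex positions, since this will let us transfer the lower bound from the grid to random particles. The *depth* of $x\in\mathbb C^d$ is $h(x)=\operatorname{Re}x_d-|\operatorname{Im}x'|$.

**Lemma 3.3.** *There is $c_1>0$ with the following property. Let $0<\delta\le\frac12$, $k\ge\delta^{-2}$ and $m\ge\delta^{-4}\rho(k)$. Suppose that the points $x_i\in\mathbb C^d$ lie within distance $c_1\delta m$ of $X_m$ and satisfy*
$$h(x_i)\ge\tfrac12,\qquad \#\{i:h(x_i)\le t\}\le\big((1+\delta)t+1\big)m^{d-1}\quad(t\ge0).\tag{3.2}$$
*Suppose the same of the mirror images of the $y_j$. Then $g(x-y)$ continues holomorphically to all such positions, and*
$$\mathcal E(A,k)\le(1+C\delta)\,m^{d-1}W(k).$$

*Proof.* See Appendix C. ∎

**Lemma 3.4.** *For Poisson particles, if $k\to\infty$ and $k\rho(k)\le m\le2k\rho(k)$, then $\mathbb EZ(A,k)\ge(1-o(1))\,m^{d-1}W(k)$.*

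*Proof.* See Appendix D. ∎

### 3.2. The area law

**Theorem 3.5** (Area law). *Let $A$ be the Laplace face block of grid or random particles. If $k\to\infty$ and $n/k^{d-1}\to\infty$, then*
$$\mathcal N(A,k)\sim\mathcal P(A,k)\sim c_d\,(nk)^{1-1/d},\tag{3.3}$$
*with convergence of the ratios in probability for random particles. For the grid, also*
$$\mathcal E(A,k)\sim\frac d{2d-1}\,k\,\mathcal N(A,k).\tag{3.4}$$

*Proof.* The hypothesis says that $m/k^\theta\to\infty$, and the right side of (3.3) equals $m^{d-1}\rho(k)$. Random and Poisson particles can be coupled so that on average they differ in at most $2\sqrt n\le2m^{d-1}$ points. It therefore suffices to treat grid and Poisson particles. Put $\Lambda=m^{d-1}W(k)$. We first prove
$$Z(A,k)/\Lambda\to1.\tag{3.5}$$

*Grid.* Integrating Lemma 3.2 with $q=m$ gives $Z(A,k)\ge(1-o(1))\Lambda$. The grid satisfies (3.2) for every $\delta$, so Lemma 3.3 gives $Z(A,k)\le\mathcal E(A,k)\le(1+o(1))\Lambda$. This proves (3.5) and $\mathcal E(A,k)\sim\Lambda$.

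*Poisson particles, upper bound.* Fix $\delta$, and put $t_j=\frac12(1+\delta/3)^j$ for $j\ge0$. Apply Chebyshev's inequality and sum over $j$. With probability at least $1-C\delta^{-3}m^{1-d}$, each cube has at most $(1+\delta/3)t_jm^{d-1}$ particles within depth $t_j$, for every $j$. On this event, (3.2) holds after we remove the $O(m^{d-1})$ particles of depth below $\frac12$. The removal changes $Z$ by $O(km^{d-1})=o(\Lambda)$. Hence $Z(A,k)\le(1+C\delta)\Lambda$ with probability tending to one.

Moreover, $Z(A,k)\le k\,\mathcal N(A,k)$. By (2.2) and case 1 of Lemma 3.1, $Z(A,k)/\Lambda$ is at most a variable bounded in $L^2$ plus a nonnegative variable whose mean tends to zero. Consequently,
$$\mathbb E\,(Z(A,k)/\Lambda-1)_+\to0.\tag{3.6}$$

*Poisson particles, lower bound.* Let $z(m)$ denote $\mathbb EZ(A,k)/(m^{d-1}W(k))$ for cubes of side $m$. Suppose that $s=2^{-j}m$ with $j\ge0$ and $s/k^\theta\to\infty$. Write $A=A'+B$, with $B$ as in case 3 of Lemma 3.1. Apart from zero rows and columns, $A'$ is a direct sum of $(m/s)^{d-1}$ Poisson face blocks of side $s$. Integrating (2.1) in both directions gives
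$$|Z(A,k)-Z(A',k)|\le\mathcal N(A,k+1)+\mathcal N(A',k+1)+k\,\mathcal N(B,k+1).$$
By (2.2) and Lemma 3.1, the right side has mean $o(\Lambda)$. Thus $z(m)-z(s)\to0$.

Now choose $m_0\in[k\rho(k),2k\rho(k))$ such that $m_0/m$ is an integer power of two. Applying the comparison to the larger and the smaller of $m,m_0$ gives $z(m)-z(m_0)\to0$. By Lemma 3.4, $\liminf z(m)\ge1$. Together with (3.6), this proves (3.5) in $L^1$.

*From $Z$ to the ranks.* For fixed $0<\gamma<1$, monotonicity of $\mathcal N$ gives
$$\frac{Z(A,k)-Z(A,(1-\gamma)k)}{\gamma k}\le\mathcal N(A,k)\le\frac{Z(A,(1+\gamma)k)-Z(A,k)}{\gamma k}.$$
Apply (3.5) at the three thresholds and then let $\gamma\to0$. This yields $\mathcal N(A,k)\sim m^{d-1}\rho(k)$, and hence (3.4).

By (2.2), $\mathcal P(A,k)\ge\mathcal N(A,k)-m^{d-1}$. For the other direction, put $k_1=k+\log k$ and take $\widetilde A$ from Lemma 3.1 with parameter $k_1$. By the Eckart–Young theorem,
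$$\sum_{\sigma_j\le e^{-k_1}}\sigma_j(A)^2\le e^{-2k_1}\operatorname{rank}\widetilde A+\|A-\widetilde A\|^2 .$$
The right side has mean $o(m^{d-1}e^{-2k})$. Hence $\mathcal P(A,k)\le\mathcal N(A,k_1)$ with probability tending to one, which completes the proof. ∎

**Special cases.** Inverting (3.3) gives the individual singular values when $j/n^\theta\to\infty$ and $j/n\to0$.

- In 2D, $\log(1/\sigma_j)\sim\pi j^2/n$.
- In 3D, $\log(1/\sigma_j)\sim\frac83\sqrt\pi\,j^{3/2}/n$.

### 3.3. Comparison with the kernel $r^{1-d}$

For two other kernels in [11], the linear growth in the upper bound of [12] cannot be improved.

**Proposition 3.6.** *Let $A$ be the grid face block with $g$ replaced by $|x|^{1-d}$. Then $\mathcal N(A,k)\asymp n^{1-1/d}k$ for $C\le k\le n^{1/d}$.*

*Proof.* See Appendix E. ∎

## 4. Storage of $\mathcal H_h$-matrices

In this section, $H$ is the kernel matrix of $\log r$ for $d=2$, or of $1/r$ for $d=3$, with zero diagonal. The particles form the cell-centered grid of $N=2^{dL}n_{\max}$ points in $[-1,1]^d$, where $L\ge2$ and $n_{\max}$ is a $d$th power. We assume $\epsilon\le1/N$ and put
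$$k=\log\frac1\epsilon,\qquad n_l=2^{-dl}N,\qquad k_l=k-\frac{5-d}{2d}\log n_l\in[k/4,k].$$

### 4.1. Choice of the switching level

Let $\mathcal S(\ell)$ be the total number of words for switching level $\ell$. As in [11], let $S_2(\ell)$, for $\ell<L$, be the storage of the neighbor blocks on level $\ell$ and the sibling blocks on finer levels. Let $S_1(\ell)$ be the storage that $\mathcal H_s$ spends on the same entries. Then $\mathcal S(L)-\mathcal S(\ell)=S_1(\ell)-S_2(\ell)$. The levels $\ell=0$ and $\ell=1$ give the same partition.

**Theorem 4.1.** *Under the assumptions of this section, the following hold with an absolute constant $C_0$.*

*(a) If $\ell<L$ and $n_\ell/k^{d-1}\to\infty$, then*
$$S_2(\ell)\sim2dc_d\left(2-2^{1-\ell}+\frac{1-2^{-(d-1)(L-\ell)}}{2^{d-1}-1}\right)N(n_\ell k_\ell)^\theta .$$

*(b) If $1\le\ell\le L-2$ and $n_\ell\ge C_0k^{d-1}$, then $\mathcal S(\ell+1)<\mathcal S(\ell)$.*

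*(c) If $n_{\max}\ge C_0k^{d-1}$, then $\ell=L-1$ minimizes $\mathcal S$, and*
$$S_1(L-1)/S_2(L-1)\asymp(n_{\max}/k^{d-1})^{1/d}.$$

*(d) If $n_{\max}<C_0k^{d-1}$, then $\mathcal S(L)-\min_\ell\mathcal S(\ell)\le CNk^{d-1}$.*

*Proof.* We begin with the ranks. Take a neighbor or far-field block on level $l\ge1$, with $n_l\ge C$, and rescale its cubes to unit side. The distances between the rescaled particles, $r$, then satisfy the following: $1/r$ has root mean square $\asymp1$ in 3D, and $\log r$ has root mean square and standard deviation $\asymp1$ in 2D. Hence
$$\|H_{I,J}\|\asymp l\,n_l\quad(d=2),\qquad \|H_{I,J}\|\asymp2^ln_l\quad(d=3).\tag{4.1}$$

Now rescale to unit particle spacing. Up to sign, this multiplies the block by a constant in 3D and adds a matrix of rank at most one in 2D. By (4.1) and $l\le k$, the tolerance $\epsilon\|H_{I,J}\|$ becomes $n_l^{\theta/2}e^{-k_l+O(\log k)}$. Put $p_l=c_d(n_lk_l)^\theta$. We obtain three facts.

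- Far-field blocks have rank at most $Ck^{d-1}$, by Lemma A.1.
- Neighbor blocks have rank at most $Cp_l$, by Lemma 3.1.
- If $n_l/k^{d-1}\to\infty$, face blocks have rank $\sim p_l$, by Theorem 3.5. All other neighbor and far-field blocks have rank $o(p_l)$, by case 2 of Lemma 3.1 and the first fact.

The first two facts are trivial when $n_l\le Ck^{d-1}$, because no rank exceeds $n_l$. In the third, $k\ge\log N\to\infty$ automatically.

(a) Level $\ell$ has $2d\,2^{d\ell}(1-2^{-\ell})$ ordered face pairs, each costing $(2+o(1))n_\ell p_\ell$ words. On level $\ell+i$, each cluster shares a face with $d$ siblings. That level therefore costs $(2d+o(1))2^{-(d-1)i}Np_\ell$ for fixed $i\ge1$, and at most $C2^{-(d-1)i}Np_\ell$ for every $i$. Summation gives (a).

(b) Passing from $\ell$ to $\ell+1$ replaces each neighbor block on level $\ell$ by its $4^d$ children and changes nothing else. A face block has $2^{d-1}$ face children, and the other blocks have none. As $n_\ell/k^{d-1}\to\infty$, the storage of the replaced blocks is therefore multiplied by
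$$2^{d-1}\frac{n_{\ell+1}p_{\ell+1}}{n_\ell p_\ell}+o(1)=2^{-d}+o(1).\tag{4.2}$$
This holds along every sequence of parameters, so the factor is below one when $n_\ell/k^{d-1}$ exceeds an absolute constant.

(c) The dense neighbor blocks give $S_1(L-1)\asymp Nn_{\max}$. By (a), $S_2(L-1)\asymp N(n_{\max}k)^\theta$ for large $C_0$. This proves the ratio, and gives $\mathcal S(L-1)<\mathcal S(L)$ after enlarging $C_0$. Part (b) handles the coarser levels.

(d) Take a minimizer $\ell^*\ge1$. We may assume $\ell^*<L$. By (b), either $\ell^*=L-1$ or $n_{\ell^*}<C_0k^{d-1}$. In both cases $n_{\ell^*}\le2^dC_0k^{d-1}$. Bounding ranks by block sizes gives
$$\mathcal S(L)-\mathcal S(\ell^*)\le S_1(\ell^*)\le CN\sum_{l\ge\ell^*}n_l\le CNk^{d-1}.\qquad∎$$

Part (c) justifies the default $\ell=L-1$ of [11] for large leaves. In part (d), the saving has at most the order of the usual storage bound for one far-field level.

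**Special cases.** Take $\ell=0$, $L\to\infty$ and $N/k^{d-1}\to\infty$ in (a). The low-rank storage of the HODLR matrix is then asymptotic to

- $\frac4{\sqrt\pi}\,N^{3/2}\big(\log\frac1{\epsilon N^{3/4}}\big)^{1/2}$ words in 2D;
- $\big(\frac9{8\pi}\big)^{1/3}N^{5/3}\big(\log\frac1{\epsilon N^{1/3}}\big)^{2/3}$ words in 3D.

### 4.2. Mixed precision storage

Let $\xi_{I,J}$ be the norm of a block relative to that of the matrix. When all word lengths are available, the precision rule of [11] stores a level-$l$ block with $\log_2(2^{dl/2}\xi_{I,J}/\epsilon)+O(1)$ bits per word.

**Corollary 4.2.** *With these word lengths, Theorem 4.1(b) also holds for the number of bits, with $C_0$ depending on the $O(1)$ term.*

*Proof.* By (4.1), the word lengths on levels $\ell$ and $\ell+1$ differ by $O(1)$. Since $\|H\|\le CN$, we have $2^{dl/2}\xi_{I,J}/\epsilon\ge cN^{1/2}$, so they tend to infinity. Their ratios tend to one, and (4.2) is unchanged. ∎

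**Remark 4.3.** The schemes of [1, 13] grade the precision by singular value. At threshold $e^{-k}$, with all word lengths available, the $j$th singular vectors receive $\log_2(e^k\sigma_j)+O(1)$ significand bits. Consider a grid face block in the regime of Theorem 3.5, with $\log n=o(k)$. By (3.4), the average length is asymptotically $2/3$ of the largest length in 2D, and $3/5$ in 3D.

## 5. Conclusion

We have determined the rank of a Laplace face block, including its leading constant, for grid and uniform random particles in the range $1\ll k^{d-1}\ll n$. It is proportional to the area of the face and grows sublinearly in the number of digits. On a grid with $\epsilon\le1/N$, this identifies $\log^{d-1}(1/\epsilon)$ as the cluster size governing the switching level.

We have not determined the constants in the transition range $n\asymp k^{d-1}$, which is relevant to the block sizes used in practice. It also remains open whether (3.3) holds for every separated particle set that is suitably equidistributed near the face.

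## Appendix A. Proof of Lemma 3.1

We use the following form of the classical local expansion.

**Lemma A.1.** *Let $Q,Q'$ be cubes of side $s$, and let $0<a\le s$. Suppose that $R(x,y)$ is smooth, harmonic in each variable, and bounded by $K$ on the product of their $a$-neighborhoods. Then $R$ extends holomorphically to the product of their complex $ca$-neighborhoods. For each integer $q\ge0$, it differs there by at most $CK2^{-q}$ from a sum of at most $C(s/a)^dq^{d-1}$ products $u(x)v(y)$.*

*Proof.* The function $R$ is harmonic in $2d$ variables. The interior derivative estimates [4, Section 2.2.3] bound its Taylor term of degree $j$ about a point of $Q\times Q'$ by $CK(C|\zeta|/a)^j$, at a complex increment $\zeta$. This gives an extension bounded by $CK$.

Cut $Q$ into $O((s/a)^d)$ cubes whose side is a small multiple of $a$. Near each one, use the Taylor polynomial in $x$ of degree below $q$. After reducing $c$, its error is at most $CK2^{-q}$. These polynomials are harmonic, so they lie in a space of dimension $O(q^{d-1})$ that does not depend on $y$. ∎

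*Proof of Lemma 3.1.* Subdivide $B$ by standard admissibility down to side $t=2^{-i}m\in[k^\theta,2k^\theta)$. The number of nonzero blocks of side $\tau$ is at most
$$C(m/\tau)^{d-1}\min(1,\tau/s).$$
Indeed, in case 1 their cubes lie within $O(\tau)$ of the face. In case 2 they lie within $O(\tau)$ of a common edge or vertex, which has dimension at most $d-2$. In case 3, for $\tau<s$, they lie within $O(\tau)$ of the boundary of one of the small faces.

Keep the neighbor blocks of side $t$ exactly. Each has rank at most its number of rows, whose $L^2$ norm is at most $Ct^d$.

Approximate each far-field block of side $\tau$ with entrywise error $c\tau^{-d}e^{-k}$. Lemma A.1, with $a=\tau/4$ and $K=C\tau$, achieves this with rank at most
$$C(k+\log\tau)^{d-1}\le Ct^d\big(1+\log(\tau/t)\big)^{d-1}.$$
Such a block has on average at most $(2\tau)^{2d}$ entries. The mean squared error of the whole approximation is thus at most $Cc^2e^{-2k}\sum_\tau(m/\tau)^{d-1}$, which is at most $m^{d-1}e^{-2k}$ for small $c$.

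Finally, write $\tau=2^jt$ and use $\min(1,x)\le x^{1/2}$. The $L^2$ norm of the total rank is at most
$$C\sum_{j\ge0}\Big(\frac m{2^jt}\Big)^{d-1}\Big(\frac{2^jt}s\Big)^{1/2}t^d(1+j)^{d-1}\le Cm^{d-1}t\,(t/s)^{1/2}.\qquad∎$$

## Appendix B. Proof of Lemma 3.2

We first show that, for integers $2\le q\le m$,
$$\mathcal N\Big(A^{(q)},\,2\int_0^q\lambda(s)\,ds+Cq\log q\Big)\ge(q-C)m^{d-1}.\tag{B.1}$$

*Plane waves.* Give mirror particles the same index $(a,b)$, with $a\in\{0,\dots,m-1\}^{d-1}$ and $0\le b<q$. The entries of $A^{(q)}$ are then $g(a-a',b+b'+1)$. For $h>0$, the classical plane-wave representation (cf. [5]) is
$$g(u,h)=\gamma_d\int_{\mathbb R^{d-1}}e^{i\zeta\cdot u-|\zeta|h}\,\frac{d\zeta}{|\zeta|},\qquad \gamma_2=\frac12,\quad\gamma_3=\frac1{2\pi}.$$
For $d=2$, one subtracts $e^{-|\zeta|}$ from the exponential. This correction disappears from $v^*A^{(q)}v$ when the entries of $v$ sum to zero.

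Put $\Pi=[-\pi,\pi]^{d-1}$ and $P_\xi(t)=\sum_{a,b}v_{a,b}e^{-i\xi\cdot a}t^b$. For $\xi\in\Pi$, let $\lambda_1\le\lambda_2\le\cdots$ list the numbers $|\xi+2\pi\omega|$, $\omega\in\mathbb Z^{d-1}$. For $v$ with zero sum,
$$v^*A^{(q)}v=\gamma_d\int_\Pi\sum_{j\ge1}\frac{e^{-\lambda_j}}{\lambda_j}\,|P_\xi(e^{-\lambda_j})|^2\,d\xi.\tag{B.2}$$
By volume, at least $j$ of the cubes $\xi+2\pi\omega+\Pi$ meet the ball of radius $\lambda(j)$ about the origin. Hence $\lambda_j\le\lambda(j)+C$, and
$$\sum_{j\le q}\lambda_j\le\int_0^q\lambda(s)\,ds+Cq.\tag{B.3}$$

*Exceptional frequencies.* Call $\xi$ *bad* if two of $\lambda_1,\dots,\lambda_q$ differ by less than $q^{-4}$. Their squares then differ by at most $Cq^{-3}$. The indices $\omega$ involved belong to a fixed set of size $O(q)$. For $\omega\ne\omega'$, the function $|\xi+2\pi\omega|^2-|\xi+2\pi\omega'|^2$ is affine in $\xi$, with gradient of length at least $4\pi$. Summing over the $O(q^2)$ pairs, we find that the bad set has measure at most $C/q$.

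*Interpolation.* If $\xi$ is not bad, the nodes $t_j=e^{-\lambda_j}$ satisfy $|t_i-t_j|\ge\frac12q^{-4}t_i$ for distinct $i,j\le q$. Let $|P_\xi|$ be the Euclidean norm of the coefficient vector of $P_\xi$. Lagrange interpolation gives
$$|P_\xi|\le\sum_{j\le q}\frac{2^q|P_\xi(t_j)|}{\prod_{i\le q,\,i\ne j}|t_i-t_j|}\le\exp\Big(\sum_{i\le q}\lambda_i+Cq\log q\Big)\max_{j\le q}|P_\xi(t_j)|.$$
The first $q$ weights in (B.2) are at least $e^{-Cq}$. By (B.3), the integrand in (B.2) is therefore at least
$$\exp\Big(-2\int_0^q\lambda(s)\,ds-Cq\log q\Big)\,|P_\xi|^2 .$$

*Counting.* We use a trace argument in the manner of Landau [14]. By Parseval's identity, $(2\pi)^{1-d}\int_\Pi|P_\xi|^2d\xi=|v|^2$. The part of this quadratic form contributed by the bad set is positive semidefinite, with trace at most $qm^{d-1}\cdot C/q$. It is thus at most $|v|^2/2$ on a subspace of codimension at most $Cm^{d-1}$. Imposing the zero sum and applying the min-max principle proves (B.1).

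For large $k$, apply (B.1) with $q'=\lfloor(1-k^{-1/4})\rho(k)\rfloor\le q$. By (3.1), the threshold in (B.1) is at most $k-k^{3/4}+Ck^\theta\log k\le k$. Since $A^{(q')}$ is a submatrix of $A^{(q)}$, the lemma follows. For bounded $k$, it is trivial after enlarging $C$. ∎

## Appendix C. Proof of Lemma 3.3

*Splitting the kernel.* Put $M=(1+2\delta)m$ and $\mathcal T=(-\delta m,m+\delta m)^{d-1}\times\mathbb R$. The hypotheses imply $\delta m\ge1$. Let $\phi_\omega$, for $\omega\in\{1,2,\dots\}^{d-1}$, be the normalized Dirichlet sine functions of the cross-section of $\mathcal T$. Their frequencies are $\mu_\omega=\pi|\omega|/M$, and
$$\#\{\omega:\mu_\omega\le\mu\}\le M^{d-1}\lambda^{-1}(\mu),\qquad|\phi_\omega(x')|\le CM^{-(d-1)/2}e^{\mu_\omega|\operatorname{Im}x'|}.\tag{C.1}$$
Here $\lambda^{-1}$ is the inverse function of $\lambda$. Write $g(x-y)=G(x,y)+R(x,y)$, where
$$G(x,y)=\sum_\omega\frac{\pi(d-1)}{\mu_\omega}\,\phi_\omega(x')\phi_\omega(y')\,e^{-\mu_\omega|x_d-y_d|}$$
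is the Dirichlet Green's function of $\mathcal T$ with the same singularity as $g$. The remainder $R$ is smooth and harmonic in each variable in $\mathcal T$. We use the same letters for the corresponding matrices.

*The remainder.* Let $y$ be within $\delta m/2$ of $Y_m$. On the boundary of $\mathcal T\cap\{|x_d|<3m\}$ we have $|g(x-y)|\le Cm$. Also, $G=0$ on the sides, and the series gives $|G|\le C$ on the ends. The maximum principle yields $|R|\le Cm$ inside.

Lemma A.1 now applies with $a=\delta m/2$, and this fixes $c_1$. By (3.2), there are at most $Cm^d$ particles. Hence $\mathcal N(R,s)=0$ for $s\le-C\log m$, and $\mathcal N(R,k+1)\le C\delta^{-d}(k+\log m)^{d-1}$.

Put $T=m/\rho(k)\ge\delta^{-4}$, and note that $m^{d-1}W(k)\asymp T^{d-1}k^d$. Then
$$\mathcal E(R,k+1)\le C\delta^{-d}k^d(1+\log T)^d\le C\delta^{-d}T^{1/4}k^d\le C\delta\,m^{d-1}W(k).\tag{C.2}$$

*Factoring $G$.* Replace $|x_d-y_d|$ by $x_d-y_d$ in the series. By (C.1), it converges locally uniformly wherever $x$ and the mirror image of $y$ have positive depth. Together with the extension of $R$, this gives the asserted continuation of $g$. We have $G=\Phi\Phi'^{\,T}$, where
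$$\Phi_{i\omega}=\big(\pi(d-1)/\mu_\omega\big)^{1/2}\phi_\omega(x_i')\,e^{-\mu_\omega x_{i,d}},$$
and $\Phi'$ is built in the same way from the mirror images of the $y_j$. With $h_i=h(x_i)$,
$$|\Phi_{i\omega}|\le CM^{-(d-1)/2}\mu_\omega^{-1/2}e^{-\mu_\omega h_i}.$$
The estimates below are uniform over finite truncations of the series, so we may treat $\Phi$ as a finite matrix.

*Diagonal scaling.* Put $k'=(k+1+4\log k)/(1-1/k)$ and
$$\mathcal R=\{(\mu,h)\in[0,\infty)^2:\lambda^{-1}(\mu)+h\le\rho(k')\}.$$
By (3.1), $\mathcal R$ has area $k'/2$. Let $\alpha(\mu)$ be the area of its part to the right of $\mu$, and let $\beta(h)$ be the area of its part above $h$. These two parts and the rectangle $[0,\mu]\times[0,h]$ cover $\mathcal R$. This gives the Young-type inequality
$$k'/2\le\mu h+\alpha(\mu)+\beta(h).$$
Multiplying by $1-1/k$ and using $\alpha,\beta\ge0$, we obtain
$$e^{(k+1)/2-\mu h}\le k^{-2}e^{\alpha(\mu)+\beta(h)-\mu h/k}.$$

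Write $e^{(k+1)/2}\Phi=D_1\Psi D_2$, with $D_1=\operatorname{diag}(e^{\beta(h_i)})$ and $D_2=\operatorname{diag}(e^{\alpha(\mu_\omega)}\max(1,1/\mu_\omega))$. By (C.1) and (3.2),
$$\|\Psi\|^2\le Ck^{-4}M^{1-d}\sum_{i,\omega}\mu_\omega e^{-2\mu_\omega h_i/k}\le Ck^{d-4}\sum_ih_i^{-d}\le Cm^{d-1}.$$
Also, (C.1) gives $\sum_\omega\log^+(1/\mu_\omega)\le CM^{d-1}$.

The main contribution comes from $\alpha$ and $\beta$:
$$\begin{aligned}\sum_\omega\alpha(\mu_\omega)+\sum_i\beta(h_i)&=\iint_{\mathcal R}\big(\#\{\omega:\mu_\omega\le\mu\}+\#\{i:h_i\le h\}\big)\,d\mu\,dh\\&\le M^{d-1}\iint_{\mathcal R}\big(\lambda^{-1}(\mu)+h+1\big)\,d\mu\,dh=\tfrac12M^{d-1}\big(W(k')+k'\big).\end{aligned}$$
The last equality holds because the set where $\lambda^{-1}(\mu)+h\le\rho(s)$ has area $s/2$.

Apply (2.3) to $D_1\Psi D_2$, then to the corresponding factorization of $\Phi'$, and then to $G$. This gives
$$\mathcal E(G,k+1)\le M^{d-1}\big(W(k')+k'+C\big)\le(1+C\delta)\,m^{d-1}W(k),$$
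since $k'=k+O(\log k)$ and $k/W(k)\le Ck^{-1/2}\le C\delta$. Combining this with (C.2) by (2.1) proves the lemma. ∎

## Appendix D. Proof of Lemma 3.4

We use Cartan's estimate [15, Lecture 11]. If $\varphi$ is holomorphic near the disk $|\zeta|\le2e$, $\varphi(0)=1$ and $0<\gamma\le\frac12$, then
$$\log|\varphi(t)|\ge-C\log(1/\gamma)\,\log\max_{|\zeta|\le2e}|\varphi(\zeta)|\tag{D.1}$$
for all $t\in[0,1]$ outside a set of measure at most $\gamma$. Reducing multivariate sublevel estimates to lines is a standard device; see, for example, [16].

*A large grid minor.* Put $\delta=k^{-1/4}$, $w=\lceil\delta\rho(k)\rceil$ and $\Lambda=m^{d-1}W(k)$. Note that $w\to\infty$. Let $m_1=w\lfloor m/w\rfloor$ and $q=w\lceil\rho(k)/w\rceil$. Tile $[0,m_1]^{d-1}\times[20w,q]$ and its mirror image by cubes of side $w$, which we call cells.

Let $A^0$ be the block of the grid particles in these cells. Its order is $\nu\le Cm^{d-1}\rho(k)\le C\Lambda/k$. Lemma 3.2, for side $m_1$, gives
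$$\mathcal N(A^0,s)\ge\big((1-Cs^{-1/4})\rho(s)-40w\big)m_1^{d-1}\qquad(1\le s\le k).$$
Hence $\mathcal E(A^0,k)\ge(1-C\delta)\Lambda$. By (2.4), some minor $F$ of $e^kA^0$ satisfies
$$\log|F(u^0)|\ge(1-C\delta)\Lambda.\tag{D.2}$$
Here we regard $F$ as a function of all $D=2d\nu$ particle coordinates, and $u^0$ is the grid configuration.

*Complex displacements.* Let $\mathcal Q\subset\mathbb R^D$ be the box of configurations in which every particle stays in its own cell. For $v\in\mathcal Q$ and $|\zeta|\le2e$, consider the configuration $u^0+\zeta(v-u^0)$. Each particle moves by less than $10w$, which is below $c_1\delta m$ for large $k$. Its depth decreases by less than $15w$. The original depths exceed $20w$, so (3.2) holds. Lemma 3.3 and (2.4) give
$$\log|F(u^0+\zeta(v-u^0))|\le(1+C\delta)\Lambda.\tag{D.3}$$

*Random displacements.* A uniform point of $\mathcal Q$ can be written as $u=u^0+t(v-u^0)$, where $v\in\partial\mathcal Q$, and $t$ is independent of $v$ with density $Dt^{D-1}\le D$ on $[0,1]$. Condition on $v$, and apply (D.1) to
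$$\varphi(\zeta)=F(u^0+\zeta(v-u^0))/F(u^0),\qquad\gamma=1/(kD).$$
Since $m\le2k\rho(k)$, we have $\log(1/\gamma)\le C\log k$. Let $A^1$ be the block of the configuration $u$. By (D.2), (D.3) and (2.4), with probability at least $1-1/k$,
$$\mathcal E(A^1,k)\ge\log|F(u)|\ge(1-C\delta\log k)\Lambda .$$
The entries of $A^1$ are at most $Cm$ in modulus, so $\mathcal E(A^1,0)\le C\nu\log k=o(\Lambda)$. It follows that $\mathbb EZ(A^1,k)\ge(1-o(1))\Lambda$.

*Poisson particles.* In the configuration $u$, each cell contains $w^d$ independent uniform points. Adding or deleting on average at most $w^{d/2}$ points per cell turns these into a Poisson process on the cells. The mean change in $Z$ is at most $2k\nu w^{-d/2}=o(\Lambda)$. Including the Poisson particles outside the cells can only increase $Z$. ∎

## Appendix E. Proof of Proposition 3.6

The kernel $|x|^{1-d}$ is the restriction of the Newtonian kernel of $\mathbb R^{d+1}$ to a hyperplane. Lemma A.1 holds in that dimension with the same proof, and gives far-field ranks at most $C(k+\log\tau)^d$. Repeat Appendix A for the face block, stopping at side $t\in[k,2k)$. The total rank is at most $Cm^{d-1}k$, and (2.2) gives the upper bound.

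For the lower bound, the plane-wave representation in $\mathbb R^{d+1}$ gives, with a constant $\gamma>0$,
$$(|u|^2+h^2)^{(1-d)/2}=\gamma\int_{\mathbb R^{d-1}}\int_{\mathbb R}e^{i\zeta\cdot u-\mu h}\,\frac{ds\,d\zeta}{\mu},\qquad\mu=(|\zeta|^2+s^2)^{1/2}.$$
The resulting integrand for $v^*A^{(q)}v$ is nonnegative. Keep only $\zeta\in\Pi$, $s>0$ and $5\le\mu\le6$, where $ds/d\mu\ge1$. In the notation of Appendix B,
$$v^*A^{(q)}v\ge c\int_\Pi\int_{e^{-6}}^{e^{-5}}|P_\xi(t)|^2\,dt\,d\xi\ge e^{-Cq}|v|^2 .$$
The last inequality follows from Parseval's identity, because the orthonormal Legendre polynomials of degree below $q$ on this fixed interval have coefficients at most $e^{Cq}$ in modulus. Taking $q=\lfloor ck\rfloor\le m$, with $c$ small, gives $\mathcal N(A,k)\ge qm^{d-1}$. ∎
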